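# On the Gap Between Protocol Compatibility and Two-Party Protocols under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Mironov, Pandey, and Sahai bound the accuracy of two-party differentially private (DP) protocols through a geometric necessary condition, *protocol compatibility*: the probabilities of each output form a sum of rank-one DP matrices. For AND and XOR on single bits, this condition gives the exact optimal accuracy. We ask whether it is sufficient, even approximately, when each party holds $n$ bits.

Our results concern pure differential privacy and computationally unbounded parties. The lower bounds allow any finite amount of interaction.

- There is a family of total Boolean functions for which, at every fixed $\epsilon>0$, protocol-compatible $\epsilon$-DP functionalities come negligibly close to the optimal accuracy of a single AND gate. Yet every protocol with privacy parameter at most $\ln n-C\ln\log n$, for an absolute constant $C$, has accuracy at most $1/2+o(1)$. Privacy parameter $\ln n+O(1)$ suffices to compute *every* function with accuracy $2/3$.
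- For arbitrary finite output sets and $1/n\le\epsilon\le1$, we determine the worst-case privacy parameter needed to simulate a protocol-compatible $\epsilon$-DP functionality within statistical distance $1/2$. It is $\ln(\epsilon n)\pm O(\log\log n)$. The upper bound does not use compatibility.
- If $\epsilon\le 1/(11n)$, every protocol-compatible $\epsilon$-DP functionality is realized exactly by an $11\epsilon$-DP protocol.

## 1 Introduction

Alice and Bob hold strings $x,y\in\{0,1\}^n$ and wish to compute $f(x,y)$ while keeping each input bit differentially private. In any protocol, the probability of a transcript is a function of $x$ times a function of $y$. Privacy says that each factor changes by a ratio of at most $\lambda=e^\epsilon$ when one bit is flipped.

Goyal, Mironov, Pandey, and Sahai [GMPS13] isolate these two facts in the notion of a *protocol-compatible $\epsilon$-DP functionality*. They show that no such functionality computes a non-trivial Boolean function with accuracy above

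$$a_{\mathsf{AND}}(\epsilon)=\frac{\lambda(\lambda^2+\lambda+2)}{(1+\lambda)^3},$$

and they give a protocol for AND with exactly this accuracy. Their bound for XOR is attained as well.

**The converse question.** Compatible functionalities form a convex set described without reference to rounds or messages. If each of them could be turned into a protocol at a modest loss of privacy, this set would describe two-party differential privacy as a whole. How much privacy does the conversion cost?

### 1.1 Our Results

There is a conversion that ignores compatibility: both parties publish their inputs by randomized response, with so little noise that the answer is rarely affected. We show that in the worst case one can do little better.

**Boolean functions.** Theorem 1 gives a total Boolean function with two properties.

1. For every $\epsilon\ge1/\log n$, a protocol-compatible $\epsilon$-DP functionality computes it with accuracy at least $a_{\mathsf{AND}}(\epsilon)-n^{-\log n}$.
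2. Every $\epsilon'$-DP protocol with $\epsilon'\le\ln n-C\ln\log n$ has accuracy below $1/2+1/\log n$.

An argument that uses only the privacy and the rank-one form of complete transcripts therefore cannot show this function to be noticeably harder than one AND gate. For protocols, it needs almost as large a privacy parameter as the hardest function. The theorem also gives, for each fixed $0<\delta<1$, a separation between $\epsilon=n^{-\delta/C}$ and $\epsilon'=(1-\delta)\ln n$.

**Arbitrary outputs.** With larger output sets we also determine the dependence on $\epsilon\in[1/n,1]$. Simulation within distance $1/2$ is always possible with $e^{\epsilon'}=4\epsilon n$, and sometimes requires $e^{\epsilon'}=\Omega(\epsilon n/\log^5n)$ (Theorems 2 and 3). There is a transition near $\epsilon=1/n$. For $\epsilon\le1/(11n)$, conversion is exact and loses a factor of at most $11$. At $\epsilon=(\log^6 n)/n$, it can already require $\epsilon'\ge1$.

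Our examples are obtained by the probabilistic method. We make no claim about $(\epsilon,\delta)$-DP protocols with $\delta>0$.

### 1.2 Our Techniques

We start from a communication problem whose input space can be tiled by large rectangles, but which has no short protocol on uniform inputs. We encode its inputs by a random linear code of distance greater than $2D$.

The distance of the code leaves room to smooth the sides of the rectangles. A tiling with sides of density $2^{-K}$ becomes a compatible functionality with $\epsilon=O(K/D)$.

Our key lemma goes in the other direction. A private protocol reveals only $O(D\log^2n)$ bits about uniform encoded messages, even when the messages are much longer than this and $\epsilon'$ is close to $\ln n$. The reason is that bit flips induce an expander on the syndromes, and a likelihood that varies more slowly than sets expand must be concentrated. Compression then yields a short protocol, which does not exist.

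**Related Work.** Kairouz, Oh, and Viswanath [KOV14] show that randomized response is optimal when each party holds one bit. McGregor et al. [MMP⁺10] introduced the route from privacy to information cost to communication, which we follow. Their information bound is $O(\epsilon'n)$, and so says nothing when $\epsilon'$ is large. Gavinsky and Pudlák [GP19] use codes to condense strong Santha–Vazirani sources, an idea close to our Lemma 2. The expansion and concentration arguments in that lemma are classical [Tan84, AM85, AR94].

Without privacy, rank-one decompositions are the pseudotranscripts of Prabhakaran and Prabhakaran [PP15], which characterize the partition bound [JK10]. Separations between partitions and randomized communication appear in [GJPW18, ABB⁺16]. They are stated for worst-case inputs, whereas our reduction needs independent uniform inputs. We obtain such a separation by modifying the recursive four-bit construction of [Sav02, KRS15] and applying the lifting theorem of [GPW17]. Our question also parallels the distinction between separable and locally implementable quantum measurements [BDF⁺99].

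## 2 Notation and Definitions

**Standard notation.** We write $\log$ for the base-2 logarithm. Strings are *adjacent* if they differ in one bit. Densities of sets and means of functions refer to the uniform distribution. A function $a\colon\{0,1\}^n\to\mathbb R_{\ge0}$ is *$\epsilon$-smooth* if $a(x)\le e^\epsilon a(x')$ for all adjacent $x,x'$.

A *functionality* assigns to each $(x,y)$ a distribution $P(\cdot\mid x,y)$ on a finite set. It is $\epsilon$-DP if every $P(z\mid x,y)$ is $\epsilon$-smooth in $x$ and in $y$. Its *accuracy* for $f$ is $\min_{x,y}P(f(x,y)\mid x,y)$.

**Definition 1 (Protocol compatibility)** *$P$ is a protocol-compatible $\epsilon$-DP functionality if there are finitely many pairs of $\epsilon$-smooth functions $(a_\tau,b_\tau)$, each labeled by an output $z_\tau$, such that*
$$P(z\mid x,y)=\sum_{\tau:\,z_\tau=z}a_\tau(x)\,b_\tau(y).$$

For Boolean outputs this is Definition 11 of [GMPS13], since a nonnegative matrix with vanishing $2\times2$ minors is an outer product of nonnegative vectors.

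**Interactive setting.** Protocols are finite and randomized, and the output is determined by the transcript. A protocol is $\epsilon$-DP if each party's view is an $\epsilon$-DP function of the other party's input. Write the probability of a transcript $\tau$ as $a_\tau(x)b_\tau(y)$. Bob's view depends on $x$ only through the factor $a_\tau(x)$, and symmetrically for Alice. Hence a protocol is $\epsilon$-DP exactly when both factors are $\epsilon$-smooth for every transcript that can occur.

A protocol *simulates $P$ within $\delta$* if, on every input, its output is within statistical distance $\delta$ of $P(\cdot\mid x,y)$.

**Definition 2 (Tiling)** *A $K$-tiling of $\{0,1\}^M\times\{0,1\}^M$ is a finite family of pairs of nonnegative functions $(\alpha_\tau,\beta_\tau)$ such that*
$$\sum_\tau\alpha_\tau(u)\beta_\tau(v)=1\ \text{ for all }u,v,\qquad \max\alpha_\tau\le2^K\,\mathbb E\alpha_\tau,\qquad \max\beta_\tau\le2^K\,\mathbb E\beta_\tau.$$

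For example, a partition into rectangles whose sides have density at least $2^{-K}$ is a $K$-tiling.

We use two results from communication complexity.

**Fact 1 (Compression [She16])** *Let $U,V$ be independent inputs to a protocol whose transcript $\Pi$ satisfies $I(U,V;\Pi)\le J$, where $J\ge2$. There is a public-coin protocol with worst-case communication $O(J\log^2J)$ whose coins and messages determine a string $\Pi'$ such that $(U,V,\Pi')$ is within statistical distance $0.01$ of $(U,V,\Pi)$.*

**Fact 2 (Lifting [GPW17])** *Let $m=N^{256}$. For $u\in[m]^N$ and $v\in(\{0,1\}^m)^N$, let $G(u,v)\in\{0,1\}^N$ have $i$th bit $v_i[u_i]$. For every deterministic protocol of cost $c$ on these inputs, there is a randomized decision tree with $O(c)$ queries and the following property. On every $z\in\{0,1\}^N$, its output is within statistical distance $o(1)$, as $N\to\infty$, of the protocol's transcript on a uniform element of $G^{-1}(z)$.*

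## 3 Protocol Compatibility versus Protocols for Boolean Functions

This section proves our main theorem.

**Theorem 1** *There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $\gamma$ with $n^{-1/C}\le\gamma\le1/\log n$, some total function $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ satisfies the following.*

1. *For every $\epsilon\ge\gamma$, some protocol-compatible $\epsilon$-DP functionality has accuracy at least $a_{\mathsf{AND}}(\epsilon)-2^{-1/\gamma^2}$ for $f$.*
2. *Every $\epsilon'$-DP protocol with $e^{\epsilon'}\le\gamma^Cn$ has accuracy less than $1/2+\gamma$ for $f$.*

We first fix the code (Section 3.1) and analyze its effect on protocols and on tilings (Sections 3.2 and 3.3). We then construct a hard tiling (Section 3.4) and combine the pieces (Section 3.5).

### 3.1 Encoded inputs

Let $M,D$ be positive integers and put $\rho=3D\lceil\log n\rceil$. In Sections 3.1–3.3 we assume
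$$n\ge16(M+\rho),\tag{1}$$
and we write $\kappa=n/(4(M+\rho))\ge4$.

**Lemma 1** *There is a surjective linear map $H=(H_0,H_1)\colon\mathbb F_2^n\to\mathbb F_2^\rho\times\mathbb F_2^M$ with the following properties.*

1. *The code $\mathcal C=\ker H_0$ has distance greater than $2D$.*
2. *For $S\subseteq\mathbb F_2^{\rho+M}$, let $\Gamma(S)=\{s+He_i:s\in S,\ i\in[n]\}$. If $\Gamma(S)$ has density at most $1/2$, then $|\Gamma(S)|\ge\kappa|S|$.*

**Proof:** Choose $H$ uniformly. The first property fails with probability at most $(n+1)^{2D}2^{-\rho}<1/4$.

Let $\eta^2=1/(2\kappa)=2(M+\rho)/n$. By Hoeffding's inequality, except with probability $2(2/e)^{M+\rho}<1/2$, every nonzero $w$ satisfies
$$\Big|\frac1n\sum_i(-1)^{\langle w,He_i\rangle}\Big|\le\eta.$$
Fix $H$ satisfying both conditions. Since $\eta<1$, it is surjective.

The displayed averages are the nontrivial eigenvalues of the operator $T$ that averages over the shifts $He_i$. If $S$ has density $\sigma>0$, then $T1_S$ is supported on $\Gamma(S)$, has mean $\sigma$, and has second moment at most $\sigma^2+\eta^2\sigma$. By Cauchy–Schwarz, $\Gamma(S)$ has density at least $\sigma/(\sigma+\eta^2)$. If the density of $\Gamma(S)$ is at most $1/2$, this forces $\sigma\le\eta^2$, and so that density is at least $\sigma/(2\eta^2)=\kappa\sigma$. ∎

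We say that $x\in\mathcal C$ *encodes* the message $H_1x\in\{0,1\}^M$.

### 3.2 Private protocols reveal little about the messages

Given a protocol $\pi$ on $n$-bit inputs, define a protocol $\pi^{\rm enc}$ on $M$-bit inputs as follows. Each party privately chooses a uniform encoding of its input, and they run $\pi$ on the encodings.

**Lemma 2** *Let $\pi$ be $\epsilon'$-DP with $e^{\epsilon'}\le n/(16(M+\rho))$. On independent uniform inputs $U,V$, the transcript $\Pi$ of $\pi^{\rm enc}$ satisfies*
$$I(U,V;\Pi)\le12\rho\log n.$$

**Proof:** Put $\Lambda=\kappa/4\ge e^{\epsilon'}$. Fix a transcript $\tau$ that can occur, and let $\bar a(s)>0$ be the average of $a_\tau$ over $H^{-1}(s)$. Flipping bit $i$ maps this fiber bijectively onto $H^{-1}(s+He_i)$. Therefore
$$\bar a(s)\le\Lambda\,\bar a(s+He_i)\qquad\text{for all }s,i.$$

Rescale $\bar a$ to have median $1$. The sets $S_j=\{\bar a>\Lambda^j\}$, for $j\ge0$, have density at most $1/2$ and satisfy $\Gamma(S_{j+1})\subseteq S_j$. By Lemma 1, $S_j$ has density at most $\kappa^{-j}/2$. The same reasoning applies to the sets $\{\bar a<\Lambda^{-j}\}$.

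Up to scaling, Alice's factor in $\pi^{\rm enc}$ is $\alpha(u)=\bar a(0,u)$. The points $(0,u)$ have density $2^{-\rho}$, so
$$\Pr[\alpha(U)>\Lambda^j]\le2^{\rho-1}\kappa^{-j},\qquad \Pr[\alpha(U)<\Lambda^{-j}]\le2^{\rho-1}\kappa^{-j}.\tag{2}$$

Let $\theta=1/\log n$. As $\Lambda\le n$, we have $\Lambda^{1+\theta}\le2\Lambda=\kappa/2$. Using the first bound in (2) and $2\kappa\le2^\rho$,
$$\mathbb E\alpha^{1+\theta}\le1+\sum_{j\ge0}(\kappa/2)^{j+1}\,2^{\rho-1}\kappa^{-j}=1+\kappa2^{\rho-1}\le2^{2\rho}.$$
Now apply the second bound in (2) with the least $j$ such that $\kappa^j\ge2^\rho$. It gives
$$\mathbb E\alpha\ge\tfrac12\Lambda^{-j}\ge\frac1{2\kappa2^\rho}\ge2^{-2\rho}.$$
Hence the normalized factor $\hat\alpha_\tau=\alpha/\mathbb E\alpha$ satisfies $\mathbb E\hat\alpha_\tau^{1+\theta}\le2^{6\rho}$. So does Bob's normalized factor $\hat\beta_\tau$.

Since $U,V$ are independent, $\Pr[\tau\mid u,v]=\Pr[\tau]\,\hat\alpha_\tau(u)\hat\beta_\tau(v)$. Jensen's inequality now yields
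$$I(U,V;\Pi)=\mathbb E\log\big(\hat\alpha_\Pi(U)\hat\beta_\Pi(V)\big)\le\frac1\theta\log\sum_\tau\Pr[\tau]\;\mathbb E\hat\alpha_\tau^{1+\theta}\;\mathbb E\hat\beta_\tau^{1+\theta}\le12\rho\log n.\qquad∎$$

### 3.3 From tilings to compatible functionalities

**Lemma 3** *Let $(\alpha_\tau,\beta_\tau)$ be a $K$-tiling with $K\ge1$, and suppose $D\ge1+2K/\epsilon$. There are $\epsilon$-smooth functions $a_\tau,b_\tau$ on $\{0,1\}^n$ such that:*

1. *$\sum_\tau a_\tau(x)b_\tau(y)=1$ for all $x,y$.*
2. *If $x,y$ encode $u,v$, the distributions $a_\tau(x)b_\tau(y)$ and $\alpha_\tau(u)\beta_\tau(v)$ on $\tau$ are within statistical distance $2^{1-K}$.*
3. *Each $a_\tau$ and each $b_\tau$ takes the same value at a codeword and at all its neighbors.*

**Proof:** Let $\Delta(x)$ be the distance from $x$ to $\mathcal C$. Define $g(x)$ and $w(x)\in[0,1)$ by
$$g(x)=\epsilon\cdot\max\{0,\ D-\max(\Delta(x),1)\},\qquad \frac{w(x)}{1-w(x)}=2^{-K}\big(e^{g(x)}-1\big).$$
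The randomized decoder $\mathrm{Dec}(x)$ outputs the message of the nearest codeword with probability $w(x)$, and a uniform message otherwise. The nearest codeword is unique whenever $w(x)>0$. Set
$$a_\tau(x)=\mathbb E\,\alpha_\tau(\mathrm{Dec}(x)),\qquad b_\tau(y)=\mathbb E\,\beta_\tau(\mathrm{Dec}(y)).$$

Item 1 follows by averaging the tiling identity over independent decodings. Item 3 holds because a codeword and its neighbors are decoded identically. At a codeword, $g\ge2K$, so $w/(1-w)\ge2^K$ and $1-w\le2^{-K}$. This gives item 2.

For smoothness, take adjacent $x,x'$. If both are at distance at least $D$ from $\mathcal C$, then $a_\tau(x)=a_\tau(x')$. Otherwise they have the same nearest codeword, with message $u$. Write $\alpha_\tau(u)=s\,2^K\,\mathbb E\alpha_\tau$ with $s\in[0,1]$. At both points,
$$a_\tau=\mathbb E\alpha_\tau\cdot\big[(1-s)p+sq\big],\qquad\text{where } p=1-w,\quad q=1-w+2^Kw.$$
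The quantities $p$ and $q$ move in opposite directions as $w$ varies. Their ratio $q/p=e^g$ changes by a factor of at most $e^\epsilon$ between $x$ and $x'$. Hence so does each of $p$ and $q$, and therefore so does $a_\tau$. The argument for $b_\tau$ is identical. ∎

### 3.4 A tiling that is hard on uniform inputs

The eight patterns
$${*}000,\quad{*}111,\quad0{*}01,\quad1{*}01,\quad01{*}0,\quad11{*}0,\quad001{*},\quad101{*}$$
partition $\{0,1\}^4$. For $b\in\{0,1\}^4$, let $\omega(b)$ be the position of the star in the pattern containing $b$. For each position $i$, the event $\omega(b)=i$ depends only on the other three bits and has probability $1/4$.

Consider the complete 4-ary tree of height $d$, with an input string in $\{0,1\}^{d+1}$ as the value of each leaf. A node at height $j$ has a value in $\{0,1\}^{d+1-j}$, defined as follows. Write the values of its children as $(b_i,r_i)$, where $b_i$ is the first bit. The node's value is
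$$\bigoplus_{i\ne\omega(b)}r_i.$$
Let $h$ be the Boolean function given by the value of the root.

**Lemma 4**

1. *The domain of $h$ is partitioned into subcubes on which $h$ is constant, each fixing $(d+1)3^d$ bits.*
2. *A decision tree with $k$ queries agrees with $h$ on a uniform input with probability at most $1/2+k(4/13)^d$.*

**Proof:** *Claim 1.* The certificate of a leaf is the leaf itself. The certificate of an internal node is the union of the certificates of its three children other than $\omega(b)$. By induction, changing leaves outside a node's certificate changes neither its value nor its certificate. Fixing the $3^d$ leaves of the root's certificate therefore defines the partition.

*Claim 2.* We may assume that the decision tree is deterministic and that each query reveals a whole leaf. Call a leaf *resolved* once it has been queried. Call an internal node resolved once three of its children are resolved and their first bits match a pattern whose star is at the remaining child.

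Conditioned on the answers so far, every unresolved node has a uniform value. This is clear for leaves. For an unresolved internal node, the children's values are independent, and by induction the unresolved children are uniform. Condition further on the four bits $b$. Some child $i\ne\omega(b)$ is unresolved, and its string $r_i$ is still uniform and independent of the other children. The XOR is therefore uniform.

Fix an internal node $v$. Let $E_v$ be the event that some child of $v$ becomes resolved and that the first such child is at position $\omega(b)$. When the first child becomes resolved, the other three are unresolved, so their first bits are independent and uniform. Thus
$$\Pr[E_v]=\tfrac14\Pr[\text{some child of $v$ is resolved}]\ge\tfrac14\Pr[v\text{ is resolved}].$$
At the end of the execution, $v$ has at least $3\cdot\mathbf 1[v\text{ is resolved}]+\mathbf 1[E_v]$ resolved children. If $R_j$ is the expected number of resolved nodes at height $j$, it follows that $R_{j-1}\ge\frac{13}4R_j$.

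Since $R_0\le k$, the root is resolved with probability at most $k(4/13)^d$. When it is unresolved, the output is correct with probability $1/2$. ∎

Let $N$ be the least power of two with $N\ge(d+1)4^d$, and regard $h$ as a function of $N$ bits. Put $F(u,v)=h(G(u,v))$, with $G$ as in Fact 2. Pad Alice's input with ignored bits, so that both inputs have $M=N^{257}$ bits.

**Lemma 5** *The domain of $F$ has a partition into monochromatic rectangles that is a $K$-tiling for $K=256(d+1)3^d\log N=O(d^23^d)$. For large $d$, every deterministic protocol that computes $F$ with probability at least $0.98$ on uniform inputs has cost $\Omega((13/4)^d)$.*

**Proof:** For each subcube of Lemma 4, split its preimage under $G$ according to Alice's pointers $u_i$ at the fixed coordinates. Each part is a rectangle that fixes $(d+1)3^d$ of Alice's pointers and as many of Bob's bits. This proves the first statement.

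For the second, fix the padding bits by averaging. A uniform pair $(u,v)$ can be sampled by choosing $z$ uniformly and then a uniform element of $G^{-1}(z)$. By Fact 2, a protocol of cost $c$ gives a decision tree with $O(c)$ queries that computes $h$ on uniform inputs with probability $0.98-o(1)$. Apply Lemma 4. ∎

### 3.5 Proof of Theorem 1

Let $d$ be the least integer with $(13/12)^d\ge\gamma^{-6}$, so that $d=\Theta(\log(1/\gamma))$. Take $F,M,K$ from Lemma 5 and set $D=1+\lceil2K/\gamma\rceil$.

Since $\log n\le1/\gamma$, both $M$ and $\rho$ are bounded by fixed powers of $1/\gamma$. Choose the absolute constant $C$ so that $16(M+\rho)\le\gamma^{-C}$. The assumption $\gamma\ge n^{-1/C}$ then gives (1). Define
$$f(x,y)=[x\in\mathcal C]\ \wedge\ [y\in\mathcal C]\ \wedge\ F(H_1x,H_1y).$$

**Claim 1.** Apply Lemma 3, with privacy parameter $\gamma$, to the partition of Lemma 5. Let $\zeta_\tau$ be the value of $F$ on the rectangle $\tau$. Let $p_\sigma(s)q_\sigma(t)$ be the probability of transcript $\sigma$ on input bits $s,t$ in the $\epsilon$-DP protocol of [GMPS13] that computes AND with accuracy $a_{\mathsf{AND}}(\epsilon)$.

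Our functionality draws $(\tau,\sigma)$ with probability
$$\Big(a_\tau(x)\,p_\sigma([x\in\mathcal C])\Big)\cdot\Big(b_\tau(y)\,q_\sigma([y\in\mathcal C])\Big),$$
and outputs the conjunction of $\zeta_\tau$ with the output of $\sigma$.

Along an edge incident to a codeword, $a_\tau$ is constant. Along any other edge, $p_\sigma([x\in\mathcal C])$ is constant. Since $\gamma\le\epsilon$, Alice's factor is $\epsilon$-smooth, and likewise Bob's. So this is a protocol-compatible $\epsilon$-DP functionality.

If either input lies outside $\mathcal C$, an error requires the AND protocol to err. If both lie in $\mathcal C$, an error requires that the AND protocol errs or that $\zeta_\tau\ne F(H_1x,H_1y)$. The latter has probability at most $2^{1-K}\le2^{-1/\gamma^2}$, because $K\ge3^d\ge\gamma^{-6}$.

**Claim 2.** Suppose $\pi$ is $\epsilon'$-DP with $e^{\epsilon'}\le\gamma^Cn$ and has accuracy at least $1/2+\gamma$ for $f$. Then Lemma 2 applies, and $\pi^{\rm enc}$ computes $F$ with probability at least $1/2+\gamma$ on every input.

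Run $\pi^{\rm enc}$ independently $O(\gamma^{-2})$ times and take the majority, reducing the error to $0.01$. The transcripts are independent given $(U,V)$, so their joint information is at most the sum of the individual bounds, namely
$$J=O(\gamma^{-2}\rho\log n)=O(d^23^d\gamma^{-5}).$$
Apply Fact 1 and fix the coins. We obtain a deterministic protocol that computes $F$ with probability at least $0.98$ on uniform inputs. Its cost is
$$O(J\log^2J)=O(d^43^d\gamma^{-5})=o(3^d\gamma^{-6})=o\big((13/4)^d\big).$$
For large $n$ this contradicts Lemma 5. ∎

We remark that Claim 1 is optimal up to its error term. A pair of codewords with $f=1$, together with one neighbor of each, embeds AND on adjacent inputs. By Theorem 3 of [GMPS13], no compatible $\epsilon$-DP functionality has accuracy above $a_{\mathsf{AND}}(\epsilon)$ for $f$.

## 4 Simulating Functionalities with Arbitrary Outputs

We first give three conversions from functionalities to protocols. The third is the randomized-response decomposition used in [KOV14]. It explains why the relaxation loses nothing for single gates.

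**Theorem 2** *Let $\epsilon>0$, and let $P$ be an $\epsilon$-DP functionality with a finite output set and at most $n$ input bits per party.*

1. *For every $\epsilon'\ge0$, some $\epsilon'$-DP protocol simulates $P$ within $2\epsilon n/(1+e^{\epsilon'})$.*
2. *If $P$ is a protocol-compatible $\epsilon$-DP functionality and $\epsilon\le1/(11n)$, some $11\epsilon$-DP protocol simulates $P$ exactly.*
3. *If $P$ is a protocol-compatible $\epsilon$-DP functionality and Alice holds one bit, some $\epsilon$-DP protocol simulates $P$ exactly.*

**Proof:** *Claim 1.* Each party publishes its input with every bit flipped independently with probability $1/(1+e^{\epsilon'})$. Alice then samples $P$ on the published strings. At most $2n/(1+e^{\epsilon'})$ bits are flipped in expectation, and each flip moves the output distribution by at most $1-e^{-\epsilon}\le\epsilon$.

(With $e^{\epsilon'}=6n$, no bit is flipped with probability at least $2/3$. This is the protocol for arbitrary functions mentioned in the abstract.)

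*Claim 2.* Discard zero terms and write $a_\tau(x)b_\tau(y)=w_\tau\alpha_\tau(x)\beta_\tau(y)$, where $\alpha_\tau$ and $\beta_\tau$ equal $1$ at the all-zero input. Then $w$ is a probability distribution, and all values of $\alpha_\tau,\beta_\tau$ lie in $[e^{-1/11},e^{1/11}]\subset[0.9,1.1]$.

Alice draws and announces $\tau\sim w$. The parties announce signs $s,t\in\{\pm1\}$ with means $5(\alpha_\tau(x)-1)$ and $5(\beta_\tau(y)-1)$ respectively. Alice keeps $\tau$ with probability
$$(1+s/5)(1+t/5)-1/2\in[0,1],$$
and otherwise replaces it by a fresh sample from $w$. She announces the label of the final index.

An index $\tau$ is drawn and kept with probability $w_\tau(\alpha_\tau(x)\beta_\tau(y)-1/2)$. These numbers sum to $1/2$, so the final index has distribution exactly $w_\tau\alpha_\tau(x)\beta_\tau(y)$.

Only the signs use the inputs. Each value of a sign has probability at least $1/4$, and a bit flip changes that probability by at most $\frac52\cdot1.1\epsilon$. The likelihood ratio is therefore at most $1+11\epsilon\le e^{11\epsilon}$.

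*Claim 3.* Every $\epsilon$-smooth function on $\{0,1\}$ is a nonnegative combination of $r_0=(\lambda,1)/(1+\lambda)$ and $r_1=(1,\lambda)/(1+\lambda)$. Hence $P(z\mid x,y)=\sum_sr_s(x)c_s(z,y)$, with each $c_s(z,\cdot)$ being $\epsilon$-smooth. As $r_0,r_1$ are linearly independent and sum to $1$, we have $\sum_zc_s(z,y)=1$. Alice sends $s$ with probability $r_s(x)$, and Bob announces $z$ with probability $c_s(z,y)$. ∎

The first conversion is optimal up to an additive $O(\log\log n)$ in $\epsilon'$, even for compatible functionalities.

**Theorem 3** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$ and all $\epsilon\in[1/n,1]$, there is a protocol-compatible $\epsilon$-DP functionality with a finite output set for which every $\epsilon'$-DP protocol simulating it within $1/2$ has*
$$e^{\epsilon'}\ge c_0\,\epsilon n/\log^5n.$$

The underlying task is to find, in a long list of random rectangles, one that contains the input.

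**Lemma 6** *For large $M$ and $L=2^{10M}$, there are rectangles $A_t\times B_t\subseteq\{0,1\}^M\times\{0,1\}^M$, for $t\in[L]$, with the following properties. Call $t$ valid for $(u,v)$ if $(u,v)\in A_t\times B_t$.*

1. *Some $\log(2M)$-tiling, labeled by elements of $[L]\cup\{\bot\}$, gives a valid label with probability at least $0.89$ on every input.*
2. *A deterministic protocol of cost $c\le M/4$ outputs a valid label on uniform inputs with probability at most $(4c+21)/M$.*

**Proof:** Put $q=1/M$, and include each string in each $A_t$ and each $B_t$ independently with probability $q$. Write $\mathrm{KL}(p)$ for the relative entropy, in nats, of a Bernoulli($p$) variable with respect to a Bernoulli($q$) variable. With probability $1-o(1)$, the following hold.

(a) For all $u,v$, the quantity $S(u,v)=\#\{t\text{ valid for }(u,v)\}/(q^2L)$ is within $2^{-3M}$ of $1$.

(b) Every $A_t$ and every $B_t$ has density within $2^{-M/3}$ of $q$.

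(c) For every $Z\subseteq[L]$ with $|Z|\le2^{M/4}$ and every $A\subseteq\{0,1\}^M$ with $|A|\ge2^{M/2}$,
$$\sum_{t\in Z}\mathrm{KL}\big(|A\cap A_t|/|A|\big)\le\ln(2^M/|A|)+2,$$
and likewise for the sets $B_t$.

Items (a) and (b) follow from Hoeffding's inequality and a union bound. For (c), fix $A$ of size $k$, the set $Z$, and the intersection sizes $k_t$. These sizes occur with probability at most $\exp(-k\sum_t\mathrm{KL}(k_t/k))$. There are at most $(e2^M/k)^k$ sets $A$ of size $k$, and $\exp(O(M2^{M/4}))$ choices of $k$, $Z$ and $(k_t)$. So (c) fails with probability at most $\exp(O(M2^{M/4})-2^{M/2})$. Fix rectangles satisfying (a)–(c).

*Claim 1.* Give rectangle $t$ weight $0.9/(q^2L)$ and label $t$. These terms sum to $0.9S\ge0.89$. The remainder is $0.1(1+E)$, where $E=9(1-S)$ satisfies $|E|\le2^{-2M}$.

Let $\delta_{u'}$ be the indicator of $u'$, and put $\xi_{u'v'}=2^{2M}E(u',v')\in[-1,1]$. Then
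$$1+E(u,v)=2^{-2M-1}\sum_{u',v'}\ \sum_{s=\pm1}\big(1+s\,\delta_{u'}(u)\big)\big(1+s\,\xi_{u'v'}\,\delta_{v'}(v)\big).$$
Label these terms $\bot$. Their factors lie in $[0,2]$ and have mean at least $1/2$. By (b), the sides of the rectangles have density at least $1/(2M)$. Together the terms form the required tiling.

*Claim 2.* We first check that for all $p,r\in[0,1]$,
$$(p-q)(r-q)\ge-4q\big(\mathrm{KL}(p)+\mathrm{KL}(r)\big).\tag{3}$$
We use the standard bound $\mathrm{KL}(p)\ge(p-q)^2/(2\max(p,q))$. By symmetry, only the case $r<q<p$ needs proof. If $p\le2q$, bound $(p-q)(q-r)$ by half the sum of the squares of its factors. If $p>2q$, bound it by $q(p-q)\le4q\,\mathrm{KL}(p)$.

Let $Z\subseteq[L]$ be the set of labels the protocol can output, so $|Z|\le2^c$. Define
$$\Phi(u,v)=\sum_{t\in Z}\big(1_{A_t}(u)-q\big)\big(1_{B_t}(v)-q\big).$$
By (b), $\mathbb E\Phi\le2^{M/4-2M/3}\le q$.

Consider a leaf $A\times B$ of the protocol, of density $\mu$, with $|A|,|B|\ge2^{M/2}$. Put $p_t=|A\cap A_t|/|A|$ and $r_t=|B\cap B_t|/|B|$. The mean of $\Phi$ on this leaf is $\sum_{t\in Z}(p_t-q)(r_t-q)$. If the leaf outputs $t$, its success probability is $p_tr_t$, and the corresponding term is at least $p_tr_t-2q$. Applying (3) and (c) to all other terms gives
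$$\mathbb E[\Phi\mid A\times B]\ge\Pr[\text{success}\mid A\times B]-2q-4q\big(\ln(1/\mu)+4\big).$$

The remaining leaves have total density at most $2^{c-M/2}\le2^{-M/4}$. They contribute at most $q$ to the success probability. Since $\Phi\ge-q2^{M/4}$ everywhere, they contribute at least $-q$ to $\mathbb E\Phi$. Summing over leaves and using $\sum\mu\ln(1/\mu)\le c$, we obtain
$$q\ge\mathbb E\Phi\ge(\Pr[\text{success}]-q)-2q-4q(c+4)-q.\qquad∎$$

**Proof [Theorem 3]:** Put $K=\lceil\log n\rceil+1$ and $D=1+\lceil2K/\epsilon\rceil$, so that $\rho=O(\log^2n/\epsilon)$. Let $M=\lceil C_1\log^5n/\epsilon\rceil$ for a large absolute constant $C_1$, so in particular $\rho\le M$. It suffices to prove $e^{\epsilon'}\ge n/(32M)$.

This is trivial if $n<32M$. Otherwise (1) holds, and the tiling of Lemma 6 is a $K$-tiling. Lemma 3 turns it into a protocol-compatible $\epsilon$-DP functionality $P$. On encodings of any pair $(u,v)$, this functionality outputs a valid label with probability at least $0.89-2^{1-K}\ge0.8$.

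Suppose an $\epsilon'$-DP protocol $\pi$ with $e^{\epsilon'}<n/(32M)$ simulates $P$ within $1/2$. Then $\pi^{\rm enc}$ finds a valid label with probability at least $0.3$. By Lemma 2 and Fact 1, some deterministic protocol of cost $c=O(\log^5n/\epsilon)$ does so with probability at least $0.29$ on uniform inputs. The implied constant does not depend on $C_1$, so we may choose $C_1$ to make $c\le M/100$. This contradicts Lemma 6. ∎

For Boolean outputs, Theorem 1 is tight up to an additive $O(\log\log n)$ at every fixed $\epsilon$. The exact dependence on polynomially small $\epsilon$ remains open in that case.
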